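# Estimating shared structure from many binary networks: minimax rates under the dot product model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the structure shared by $m$ binary networks on $n$ nodes can be estimated when each network also has up to $r$ latent dimensions of its own. We use the dot product version of the MultiNeSS model, with fixed latent dimensions, delocalized latent positions, and a linear independence condition on a positive fraction of the pairs of layers. Let $\rho$ bound the edge probabilities. Let $\lambda$, with $\rho\lesssim\lambda\lesssim n\rho$, be the scale of the individual eigenvalues and a lower bound for the common ones, and put $s=\lambda^2/(n\rho)$. Set $g=3$ if the individual dimensions are assortative and $g=4$ in general. For $m\gtrsim(1+1/s)^{4r+4}\log^3n$, we construct a polynomial-time estimator with squared error of order
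$$\frac{n\rho}{m}\Big(1+\frac1s\Big)^{gr},$$
and we prove that this rate is minimax for $m\ge n(1+1/s)^{3gr+1}$. The oracle rate $n\rho/m$ is therefore attainable at every fixed signal-to-noise ratio, including bounded degree, with no upper limit on $m$. The estimator is built on an exactly unbiased determinantal equation and never estimates an individual layer. Under the logistic link, by contrast, no estimator is uniformly consistent as $m\to\infty$ on a fixed large node set.

## 1 Introduction

A multiplex network is a collection of graphs, called layers, on one set of nodes. Examples include the brain networks of several subjects and the trade networks of several commodities. The main reason to analyze the layers together is that their common structure should become easier to estimate as layers are added. However, each new layer also brings its own structure, and with it a number of nuisance parameters proportional to the number of nodes. This is an incidental parameter problem in the sense of Neyman and Scott (1948), so pooling need not keep helping.

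The MultiNeSS model of MacDonald, Levina and Zhu (2022) makes the question precise. Layer $k$ is parameterized by $F+G_k$, where $F$ is common, $G_k$ is individual, and both have low rank. For Gaussian edges, those authors showed that a convex estimator recovers $F$ at the rate of an oracle who knows every $G_k$. Their theorem requires nearly orthogonal latent spaces, signals that dominate the noise in every layer, and $m=o(n^{1/2})$. In their simulations with strongly correlated latent spaces, the error increases with $m$.

Tian, Sun and He (2024) allowed general edge distributions and correlated latent spaces. Up to logarithms, their squared error bound for the common latent positions is $1/m+1/n$, which stops improving at $m=n$. Kagan et al. (2025) extended the Gaussian theory to grouped layers. All of these analyses rely on estimating each layer accurately.

Related questions arise for shared subspaces. In the JIVE model of Lock et al. (2013), Yang and Ma (2025) found an error floor for spectral estimators, and Song, Yang and Ma (2026) obtained minimax rates for two views above the spectral threshold. In the common subspace model of Arroyo et al. (2021), weak layers can be pooled successfully (Lei and Lin, 2023; Agterberg, 2026), but that model has no individual latent spaces.

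We consider binary layers with edge probabilities $F+G_k$, which may be too sparse, or have too weak a signal, to be estimated separately. Under the assumptions of Section 2, and in the notation of the abstract, we prove three results.

1. Once $m\gtrsim(1+1/s)^{4r+4}\log^3n$, the squared error can be made of order $(n\rho/m)(1+1/s)^{gr}$. There is no error floor, and no orthogonality is needed.
2. For $m\ge n(1+1/s)^{3gr+1}$, no estimator has a better rate. Thus each weak individual dimension multiplies the required number of layers by $s^{-3}$, or by $s^{-4}$ if it may be disassortative. With at least two common dimensions and loose enough constants in the assumptions, a factor $s^{-1}$ per dimension is unavoidable in the whole range of the first result.
3. Under the logistic link, on a fixed large node set, every estimator has an error floor.

The exponents have a combinatorial explanation. A change in $F$ can be hidden in any individual dimension that a layer does not use, so an estimator needs evidence that all $r$ dimensions are in use. When latent positions have random signs, that evidence comes from cycles. The shortest cycle in a simple graph has length three, and the shortest one that is insensitive to the sign of an eigenvalue has length four.

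Several of our tools have precedents. Vanishing off-diagonal minors are the classical invariants of factor analysis (Drton, Sturmfels and Sullivant, 2007). Removing incidental parameters by exact moment conditions is the idea of functional differencing (Bonhomme, 2012). Sums over cycles and self-avoiding walks are standard for weak signals in one network (Mossel, Neeman and Sly, 2015; Hopkins and Steurer, 2017). Our lower bounds use moment matching (see Cai and Low, 2011) and information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

## 2 A model for binary multiplex networks

### 2.1 Shared and individual structure

For a matrix $M$, let $\sigma_j(M)$ be its $j$th largest singular value and $[M]_j$ a best approximation of rank at most $j$. We write $\|M\|_2$, $\|M\|_F$ and $\|M\|_{2,\infty}$ for the operator norm, the Frobenius norm and the largest row norm. The pseudoinverse is $M^+$, and $M^\circ$ is $M$ with its diagonal set to zero. Averages are denoted by $\operatorname{ave}$.

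We observe symmetric adjacency matrices $A_1,\dots,A_m$ with zero diagonals and independent entries
$$A_{k,ij}\sim\text{Bernoulli}(P_{k,ij})\quad(i<j),\qquad P_k=F+G_k\in[0,\rho]^{n\times n},\tag{1}$$
where $\rho\le1$. This is the binary model in Remark 3 of MacDonald et al. (2022). The symmetric matrices $F$ and $G_k$ are deterministic, and $\bar V$ and $\bar U_k$ denote orthonormal bases of their column spaces. Positive eigenvalues correspond to assortative latent dimensions and negative eigenvalues to disassortative ones.

Fix integers $d,r\ge1$ and constants $b\ge1$ and $\theta\in(0,1)$.

**Assumption 1.** The matrix $F$ has rank $d$, with $\sigma_d(F)\ge\lambda$ and $\|\bar V\|_{2,\infty}^2\le b/n$. Each $G_k$ has rank at most $r$, and $|G_{k,ij}|\le b\lambda/n$ for all $i,j$.

In particular $\|G_k\|_F\le b\lambda$. Define
$$s=\frac{\lambda^2}{n\rho},\qquad\Lambda=1+\frac1s .$$
The ratio $s$ compares the squared signal in one layer with the squared spectral scale of its noise. It is the analogue of the Kesten–Stigum ratio of a stochastic block model.

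**Example 1 (Sparse layers).** If $\lambda\asymp n\rho$, then $s$ is of the order of $n\rho$, the bound on the expected degree. Layers of constant expected degree have $s\asymp1$.

**Example 2 (Dense layers, weak signal).** If $\rho=1$ and $\lambda=n^\tau$, then $s=n^{2\tau-1}$. The theory of MacDonald et al. (2022) concerns $\tau>1/2$. We allow every $\tau\in(0,1)$.

### 2.2 Identifiability

Call a pair of distinct layers $k,l$ *identifying* if
$$\sigma_r(G_k)\ge\lambda,\qquad\sigma_r(G_l)\ge\lambda,\qquad\sigma_{d+2r}\big([\,\bar V\ \ \bar U_k\ \ \bar U_l\,]\big)\ge\theta .$$
This quantifies the linear independence condition in Proposition 1 of MacDonald et al. (2022).

**Assumption 2.** At least a fraction $\theta$ of all pairs of layers are identifying.

The latent spaces may be strongly correlated. Layers that belong to no identifying pair need only satisfy Assumption 1. An identifying pair determines $F$ stably through the ranks of the residuals. The proof is in Appendix A.1.

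**Proposition 1.** *Suppose Assumption 1 holds and $k,l$ is an identifying pair. For every $R>0$ there is $C=C(d,b,\theta,R)$ such that every symmetric $L$ with $\operatorname{rank}L\le d$ and $\|F-L\|_2\le R\lambda$ satisfies*
$$\|F-L\|_F\le C\{\sigma_{r+1}(P_k-L)+\sigma_{r+1}(P_l-L)\}.$$

Identifiability does not by itself allow consistent estimation, since each layer is observed only once. The next result shows this for the logistic MultiNeSS model, and explains our choice of (1). It is in the spirit of Chamberlain's (2010) results for binary panel data. The proof is in Appendix A.2.

**Proposition 2.** *Replace (1) by $\operatorname{logit}\mathbb P(A_{k,ij}=1)=F_{ij}+G_{k,ij}$. Fix $\lambda>0$, $b\ge3(d+r)$, $\theta\le1/2$ and $n\ge n_0(d,r)$. There is $\delta>0$, not depending on $m$, with the following property. For every $m\ge2$ and every estimator $\hat F$, some parameters satisfying Assumptions 1 and 2 give $\mathbb P(\|\hat F-F\|_F\ge\delta)\ge1/3$.*

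## 3 Fitting the common structure

### 3.1 An unbiased estimating equation

We take $g=3$ when every $G_k$ is known to be positive semi-definite, and $g=4$ otherwise. For ordered tuples of nodes $K,K'$, let $X_{K,K'}$ be the corresponding submatrix of a symmetric matrix $X$. Define $\Psi(X)_{ii}=0$ and, for $i\ne j$,
$$\Psi(X)_{ij}=\frac1{(r!)^g}\sum_{K_1,\dots,K_g}\det X_{(i,K_1),(j,K_2)}\prod_{a=2}^g\det X_{K_a,K_{a+1}},\qquad K_{g+1}=K_1.\tag{2}$$
The sum runs over $r$-tuples such that $i$, $j$ and all $gr$ entries of the tuples are distinct. The matrix $\Psi(X)$ is symmetric. For $r=1$ and $g=3$, the summand is $(X_{ij}X_{uv}-X_{iv}X_{uj})X_{vw}X_{wu}$.

Since $g\ge3$, no monomial in (2) contains a diagonal entry or uses a node pair twice. Independence of the edges gives $\mathbb E\Psi(A_k-L)=\Psi(P_k-L)$ for every fixed $L$. The first determinant has order $r+1$, so
$$\mathbb E\,\Psi(A_k-F)=\Psi(G_k)=0$$
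for every $G_k$ of rank at most $r$.

The other determinants ensure that different layers cannot cancel each other. Let $Q_k$ project onto the null space of $G_k$. Let $w_k$ be the $g$th power of the product of its $r$ eigenvalues of largest magnitude, so that $0\le w_k\le(b\lambda)^{gr}$. Lemma 2 shows that, for $L$ near $F$,
$$\mathbb E\,\Psi(A_k-L)\approx w_k\,Q_k(F-L)Q_k .$$

### 3.2 Iterative algorithm

Let $T=\lceil C_T\log(mn)\rceil$ for a constant $C_T$. Using a uniformly random permutation of the layers, form disjoint batches $\mathcal B_{-1},\mathcal B_0,\dots,\mathcal B_T$. The first two have size $2\lfloor m/8\rfloor$. For $t\ge1$, batch $\mathcal B_t$ has size $m_t=\lfloor m/\{4(T-t+1)^2\}\rfloor$.

Given $\hat F^{(t-1)}$, let $V_t$ contain its $d$ orthonormal eigenvectors with eigenvalues of largest magnitude, and set
$$Y_t=\hat F^{(t-1)}+(b\lambda)^{-gr}\operatorname*{ave}_{k\in\mathcal B_t}\Psi\big(A_k-\hat F^{(t-1)}\big),\qquad \hat F^{(t)}=Y_tV_t(V_t^\top Y_tV_t)^+V_t^\top Y_t .\tag{3}$$
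The second operation restores rank at most $d$. The estimator is $\hat F=\hat F^{(T)}$.

### 3.3 Initialization

The average of the layers can have a bias of order $\lambda$, which is too large to start (3). We instead form a short list of candidates and choose among them. Fix a small constant $\varepsilon>0$, and compute on $\mathcal B_{-1}$
$$\bar A=\operatorname*{ave}_kA_k,\qquad\hat\Sigma=\operatorname*{ave}_{k\ne l}\{(A_k-A_l)^2\}^\circ .$$
Deleting the diagonal follows Lei and Lin (2023). Let $\Pi$ project onto the joint span of the eigenvectors of $\bar A$ with eigenvalues above $\varepsilon\lambda$ in magnitude and those of $\hat\Sigma$ with eigenvalues above $\varepsilon^2\lambda^2$.

Fix an orthonormal basis of this span. Consider the grid of symmetric matrices $Z=\Pi Z\Pi$ whose coordinates are integer multiples of $\varepsilon\lambda/\operatorname{rank}\Pi$ and which satisfy $\|Z-\bar A\|_2\le(b+1)\lambda$. The candidate set $\mathcal C$ consists of those truncations $L=[Z]_d$ for which
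$$\|L-\bar A\|_2\le(b+1)\lambda,\qquad\|L-\bar A\|_{2,\infty}\le\varepsilon^{1/2}\lambda.\tag{4}$$
Define
$$J(X)=\frac1{\{(r+1)!\}^4}\sum_{K_1,\dots,K_4}\ \prod_{a=1}^4\det X_{K_a,K_{a+1}},\qquad K_5=K_1,$$
where the sum is over $(r+1)$-tuples with all $4r+4$ entries distinct. The initializer is
$$\hat F^{(0)}\in\operatorname*{argmin}_{L\in\mathcal C}\ \operatorname*{ave}_{k\in\mathcal B_0}J(A_k-L).$$
We return zero if $\Pi=0$, if $\operatorname{rank}\Pi>d+12b^2/\varepsilon^2$, or if $\mathcal C$ is empty. The grid therefore has bounded size, and the whole procedure takes a number of operations polynomial in $n$ and $m$. The tuning uses $d,r,b,\theta$ and $\lambda$.

## 4 Theoretical guarantees

### 4.1 Notation

Let $\mathcal P_4$ be the set of parameters satisfying (1) and Assumptions 1 and 2. Let $\mathcal P_3$ be the subset in which every $G_k$ is positive semi-definite. The minimax squared error is
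$$\mathcal R_g=\inf\Big\{x>0:\ \text{some estimator has }\sup_{\mathcal P_g}\mathbb P\big(\|\hat F-F\|_F^2>x\big)\le\tfrac14\Big\}.$$
From here on, constants depend only on $d,r,b,\theta$ and, where it appears, the error probability $\alpha$.

### 4.2 Main results

We begin with the upper bound. The proof is in Appendix A.3.

**Theorem 1.** *Let $g\in\{3,4\}$ and $\alpha\in(0,1)$. There are constants $\varepsilon,C_T,C_0,C$ such that the following holds. If*
$$n\ge C_0,\qquad C_0\rho\le\lambda\le n\rho,\qquad m\ge C_0\Lambda^{4r+4}\log^3n,\tag{5}$$
*then for every parameter in $\mathcal P_g$, with probability at least $1-\alpha$,*
$$\|\hat F-F\|_F^2\le C\,\frac{n\rho}m\Big(1+\frac1s\Big)^{gr}.$$

**Remark 1.** If $F=VV^\top$, the proof shows that $\hat F=\hat V\hat V^\top$ with the same probability. By Lemma 5.4 of Tu et al. (2016), $\min_W\|\hat V-VW\|_F^2\le C\|\hat F-F\|_F^2/\lambda$, where $W$ ranges over orthogonal matrices. When $\lambda\asymp n\rho\gtrsim1$, this is of order $1/m$, with no $1/n$ term and no logarithm.

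**Remark 2.** The proof uses only that the errors are independent and centered, have variance at most $\rho$, and satisfy the norm bound (8). Theorem 1 therefore also holds for Gaussian errors with unknown, unequal variances at most $\rho$, provided $|P_{k,ij}|\le\rho$.

The factor $\Lambda^{gr}$ comes from the degree of the polynomial (2). The next theorem shows that, for large $m$, every method must pay it. The proof is in Appendix A.4.

**Theorem 2.** *Let $g\in\{3,4\}$, $b\ge3(d+r)$ and $\theta\le1/2$. There are constants $C_0,c_0,c>0$ such that, if $n\ge C_0$ and $\lambda\le c_0n\rho$, then*

*(a) $\mathcal R_g\ge c\,n\rho/m$ for all $m\ge\Lambda$;*

*(b) $\mathcal R_g\ge c\,(n\rho/m)\Lambda^{gr}$ for all $m\ge n\Lambda^{3gr+1}$.*

Since $3gr+1\ge4r+4$, the two theorems combine as follows.

**Corollary 1.** *Let $b\ge3(d+r)$, $\theta\le1/2$, $C_0\rho\le\lambda\le c_0n\rho$, and let $n$ be sufficiently large. For $m\ge n\Lambda^{3gr+1}$,*
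$$\mathcal R_g\asymp\frac{n\rho}m\Big(1+\frac{n\rho}{\lambda^2}\Big)^{gr}.$$
*If $s\ge s_1$ for a fixed $s_1>0$, then $\mathcal R_g\asymp n\rho/m$ for all $m\ge C\log^3n$, with constants also depending on $s_1$.*

**Remark 3.** The rate does not change at the Kesten–Stigum threshold. In Example 1, with degree scale $D=n\rho$ and $m$ in the first range of Corollary 1, the minimax relative squared error is of order $(mD)^{-1}(1+1/D)^{gr}$. With two assortative individual dimensions and $D<1$, the loss relative to the oracle is $D^{-6}$.

For fewer layers we prove a smaller loss, which is still exponential in $r$. The proof is in Appendix A.5.

**Proposition 3.** *Let $d\ge2$. Let $b$ be sufficiently large and $\theta$ sufficiently small, depending on $d$ and $r$. There are constants $C_0,c_0,c>0$ such that, if $n\ge C_0$, $\lambda\le c_0n\rho$ and $m\ge\Lambda^{2r+1}$, then*
$$\mathcal R_4\ge\mathcal R_3\ge c\,(n\rho/m)\Lambda^r .$$

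Under these conditions and (5), the oracle rate is attainable if and only if $s$ is bounded away from zero.

## 5 Discussion

In the dot product model, pooling keeps reducing the error at the parametric rate, however many layers are added. Weak individual structure is the costly case, because it biases the average but cannot be estimated and removed.

Several questions remain. When $s\to0$ and $m<n\Lambda^{3gr+1}$, our exponents $r$ and $gr$ do not match. The construction for Theorem 2(b) gives at most one percent of the layers, on average, fewer than $r$ individual dimensions. We have not proved that bound for the smaller class in which every layer has rank exactly $r$. For Gaussian edges with known variance and self-loops, cycles of lengths one and two become usable, and we conjecture that the exponents become $r$ and $2r$. Proposition 2 does not quantify the logistic floor, which may be very small for large $n$.

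Our estimator is meant to establish the rate. It assumes fixed, known latent dimensions, and direct evaluation of (2) is expensive. A fast and adaptive version would be valuable.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.* 22.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

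Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Drton, M., Sturmfels, B. and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields* 138.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *Proc. FOCS*.

Kagan, A., MacDonald, P. W., Levina, E. and Zhu, J. (2025). Latent space models for grouped multiplex networks. arXiv:2511.11086.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.

MacDonald, P. W., Levina, E. and Zhu, J. (2022). Latent space models for multiplex networks with shared structure. *Biometrika* 109. Numbering follows arXiv:2012.14409.

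Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Tian, Y., Sun, J. and He, Y. (2024). Efficient analysis of latent spaces in heterogeneous networks. arXiv:2412.02151.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

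Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proc. ICML*.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

## Appendix A. Technical proofs

The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Proposition 1

Put $\Delta=F-L$, $M=P_k-L=G_k+\Delta$, and $u=\max\{\sigma_{r+1}(P_k-L),\sigma_{r+1}(P_l-L)\}$. Since $\operatorname{rank}\Delta\le2d$, it suffices to show $\|\Delta\|_2\le Cu$. We may assume $u<\theta^2\lambda/2$.

The space $\mathcal Y_k=\operatorname{col}[\bar V\ \bar U_k]$ has dimension $d+r$, and $\|P_kx\|\ge\theta^2\lambda\|x\|$ on it. It contains an $r$-dimensional subspace $\mathcal Z$ of $\ker L$. For $x\in\mathcal Z$ we have $Mx=P_kx\in\mathcal Y_k$. Hence $[M]_rx$ has norm at least $\theta^2\lambda\|x\|/2$ and lies within $u\|x\|$ of $\mathcal Y_k$.

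It follows that $[M]_r\mathcal Z=\operatorname{col}[M]_r$, and that every unit vector of this space is within $2u/(\theta^2\lambda)$ of $\mathcal Y_k$. Let $R_k$ project onto $\mathcal Y_k^\perp$. Then
$$\|R_k\Delta\|_2=\|R_kM\|_2\le u+\frac{2u\|M\|_2}{\theta^2\lambda}\le Cu,$$
and the same holds for $l$.

For any vector $y$, write $y=\bar Vp+\bar U_kq+R_ky=\bar Vp'+\bar U_lq'+R_ly$. Subtracting gives $\theta\|q\|\le\|R_ky\|+\|R_ly\|$. Therefore $\|(I-\bar V\bar V^\top)\Delta\|_2\le Cu$. By symmetry, $\|\Delta-\bar VS\bar V^\top\|_2\le Cu$ with $S=\bar V^\top\Delta\bar V$. Finally,
$$\theta^2\min(\|S\|_2,\lambda)\le\sigma_{r+1}(G_k+\bar VS\bar V^\top)\le Cu .$$
Since $\|S\|_2\le R\lambda$, we conclude that $\|S\|_2\le Cu$. ∎

### A.2 Proof of Proposition 2

Let $y_1=\mathbf 1,y_2,\dots,y_d$ be orthogonal vectors with squared norm $n$ and entries bounded by $\sqrt2$, for example discrete cosine vectors. Put $F=(2\lambda/n)\sum_jy_jy_j^\top$. Let $\pi$ be uniform on a small neighborhood of $\{\pm(2\lambda/n)^{1/2}\}^{n\times r}$, and let $G=UU^\top$ with $U\sim\pi$.

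Let $p_F(U)$ be the vector of probabilities of all graphs $A$ on the node set. Up to a constant factor in each coordinate and a common positive function of $U$, its coordinates are $e^{q_A(U)}$, where $q_A(U)=\sum_{i<j}A_{ij}(UU^\top)_{ij}$.

The quadratic forms $q_A$ are distinct, so they take distinct values at some $U_0$. Restricting to the ray through $U_0$ shows that the functions $e^{q_A}$ are linearly independent. By analyticity they are independent on every open set. Hence $\Gamma_F=\int p_Fp_F^\top\,d\pi$ is invertible.

For $F'=(1+t)F$, define
$$v=\Gamma_{F'}^{-1}\int(p_F-p_{F'})\,d\pi,\qquad d\pi'=(1+v^\top p_{F'})\,d\pi .$$
Then $\int p_{F'}\,d\pi'=\int p_F\,d\pi$. Summing the coordinates shows that $\pi'$ has total mass one. Since $v\to0$ as $t\to0$, for small $t>0$ it is a probability measure with density arbitrarily close to one.

Draw the layers independently under $(F,\pi)$ or under $(F',\pi')$. The data have the same law in both cases, for every $m$, and Assumption 1 holds. For large $n$, independent sign vectors are nearly orthogonal to each other and to $\bar V$, so each pair is identifying with probability at least $0.99$. By Markov's inequality, Assumption 2 fails with probability at most $0.02$. Take $\delta=\|F-F'\|_F/2$. Under one of the two priors the error is at least $\delta$ with probability at least $1/2$, which proves the claim. ∎

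### A.3 Proof of Theorem 1

We first deduce the theorem from Lemmas 3 and 4, and then prove the lemmas. Note that $\lambda\le n\rho$ gives $s\le\lambda\le n$.

In a random batch of size $m'$, the fraction of identifying pairs has mean at least $\theta$. Its variance is at most $C/m'$, because the indicators of disjoint pairs have covariance $O(1/m)$. The reciprocals of the batch sizes sum to at most $CT^3/m$.

By (5), and since $gr+1<4r+4$, the quantity $T^3\Lambda^{gr+1}/m$ is arbitrarily small when $C_0$ is large. So with probability at least $1-\alpha/4$, every batch has a fraction at least $\theta/2$ of identifying pairs. We condition on such a permutation for the rest of this section.

Let $\delta_t=\|\hat F^{(t)}-F\|_F$, and take $\varepsilon_0$, $c_1$ and $\nu_t$ from Lemma 4. Set $\nu_t=0$ when $\delta_{t-1}>\varepsilon_0\lambda$. By Lemma 3, $\delta_0\le\varepsilon_0\lambda$ with probability at least $1-\alpha/4$. By Lemma 4 and Markov's inequality,
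$$\mathbb P\Big(\max_t\nu_t>c_1\varepsilon_0\lambda/2\Big)\le CT^3\Lambda^{gr+1}/m\le\alpha/4 .$$
Outside these exceptional events, induction gives $\delta_t\le\varepsilon_0\lambda$ for all $t$, and
$$\delta_T\le(1-c_1)^T\lambda+2\sum_{t=1}^T(1-c_1)^{T-t}\nu_t .$$
With $C_T=1/c_1$, the first term is at most $(n\rho/m)^{1/2}$. The second has expectation at most
$$C(n\rho\Lambda^{gr}/m)^{1/2}\sum_{j\ge0}(j+1)(1-c_1)^j .$$
Markov's inequality completes the proof. ∎

To prove the lemmas, we expand the determinants. Let $H$ be a graph with $h$ edges that is a vertex-disjoint union of cycles of length at least three and at most one path. Attach a symmetric matrix $X_e$ to each edge $e$, and define
$$t_H=\sum_f\ \prod_{e=\{u,v\}}(X_e)_{f(u)f(v)},$$
where $f$ runs over injective labelings of the vertices by $\{1,\dots,n\}$. If $H$ contains a path, the labels $i,j$ of its ends are held fixed, so that $t_H$ is a matrix. Let $t_H^*$ be the same sum over all labelings. We write $t_H(X)$ when every $X_e=X$.

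By the Leibniz formula, $\Psi$ is a fixed linear combination of sums $t_H$ with a path and $h=gr+1$. Similarly, $J$ is a combination of sums with no path and $h=4r+4$. Let $\Psi^*$ and $J^*$ be the versions with no distinctness restrictions.

**Lemma 1.**

*(a) $\|t_H\|_F\le\prod_e\|X_e\|_F$.*

*(b) If $H$ has no path, then $|t_H(M)-t_H^*(M)|\le C\|M\|_{2,\infty}\|M\|_F^{h-1}$.*

*(c) Suppose $H$ has a path, one edge carries $\Delta^\circ$, and the others carry $G_k$. Then $\|t_H-t_H^*\|_F\le Cn^{-1/2}\lambda^{h-1}\|\Delta\|_F$.*

*(d) Let $E$ be symmetric, with independent centered entries of variance at most $\rho$ above the diagonal. If $H$ has a path and $x$ is a fixed unit vector, then*
$$\mathbb E\|\{t_H(M+E)-t_H(M)\}x\|^2\le Cn\rho\,(\|M\|_F^2+n\rho)^{h-1}.$$
*If $H$ has no path, the same bound holds for $\operatorname{Var}t_H(M+E)$.*

*Proof.* Let $|M|$ denote the entrywise absolute value.

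(a) Take absolute values and drop injectivity. The path becomes a matrix product, and each cycle becomes the trace of a product. Each is bounded by the product of the Frobenius norms of its factors.

(b) Sum over the pairs of vertices that may share a label. Identifying such a pair turns the affected cycle or cycles into $\sum_a(|M|^\ell)_{aa}(|M|^{\ell'})_{aa}$, with $\ell\ge1$ and $\ell'\ge2$. Now use $(|M|^\ell)_{aa}\le\|M\|_{2,\infty}\|M\|_F^{\ell-1}$ and $\operatorname{tr}|M|^{\ell'}\le\|M\|_F^{\ell'}$.

(c) Entry $(i,j)$ of the difference is at most $(b\lambda/n)^{h-1}\sum_{a\ne a'}N(ij,aa')|\Delta_{aa'}|$ in magnitude. Here $N$ counts the non-injective labelings that give the ends of the path the labels $i,j$ and the special edge the labels $a,a'$. As $H$ has $h+1$ vertices, the row sums of $N$ are at most $n^{h-1}$, and its column sums are at most $Cn^{h-2}$. By the Schur test, $\|N\|_2\le Cn^{h-3/2}$.

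(d) Expand according to the nonempty set $S$ of edges that carry $E$. For fixed $S$, group the terms by the labels of the endpoints of $S$. Two of the resulting noise monomials are orthogonal unless they use the same node pairs, and each set of node pairs arises a bounded number of times. The second moment is therefore at most $C\rho^{|S|}$ times the sum of the squared coefficients, taken over these labels and over the output coordinate $i$.

Bound each coefficient by taking absolute values and dropping injectivity. It then factors over the components of $H$ with the edges of $S$ removed, and so does the sum of squares.

- An intact cycle with $\ell$ edges contributes at most $\|M\|_F^{2\ell}$.
- If $H$ has a path, the component containing its end $j$ contributes $\||M|^\ell|x|\|^2\le\|M\|_F^{2\ell}$, where $\ell\ge0$ is its length.
- Exactly $|S|$ other components remain, and they are paths. One of length $\ell\ge1$ contributes $\||M|^\ell\|_F^2\le\|M\|_F^{2\ell}$. One of length zero contributes $n$.

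The contribution of $S$ is thus at most $C(n\rho)^{|S|}\|M\|_F^{2(h-|S|)}$. Summing over $S$ gives the result. ∎

Next we compute the mean of the estimating function near $F$.

**Lemma 2.** *Let $L$ be symmetric with rank at most $d$. Put $\Delta=F-L$, and suppose $\delta=\|\Delta\|_F\le\lambda/2$. Then*
$$\|\Psi(G_k+\Delta)-w_kQ_k\Delta Q_k\|_F\le C\lambda^{gr}\delta\,(n^{-1/2}+\delta/\lambda).$$

*Proof.* We first show that the derivative of $\Psi^*$ at $G_k$ in a symmetric direction $Z$ is $w_kQ_kZQ_k$. Each $t_H^*(X)$ is a power of $X$ multiplied by traces of powers. Hence $\Psi^*$ commutes with orthogonal conjugation, and we may take $G_k=\operatorname{diag}(\gamma_1,\dots,\gamma_r,0,\dots,0)$.

The first determinant in (2) vanishes at $G_k$, so only its derivative contributes. The other determinants vanish unless every $K_a$ is an ordering of $\{1,\dots,r\}$. In that case the first determinant is identically zero if $i\le r$ or $j\le r$. Otherwise its derivative is $\pm Z_{ij}\prod_a\gamma_a$. The sign of each ordering appears twice, which gives the formula.

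Now $\Psi(G_k+\Delta)=\Psi(G_k+\Delta^\circ)$ and $\Psi(G_k)=0$. Apply Lemma 1(a) to the terms of degree at least two in $\Delta^\circ$, and Lemma 1(c) to the linear term. This proves the claim with $Q_k\Delta^\circ Q_k$ in place of $Q_k\Delta Q_k$.

It remains to bound the diagonal of $\Delta$. Let $R=I-\bar V\bar V^\top$. Since $R\Delta=-RL$,
$$\Delta=\bar V\bar V^\top\Delta+R\Delta\bar V\bar V^\top-R\Delta L^+\Delta R .$$
By Assumption 1, the diagonals of the first two terms each have Frobenius norm at most $(b/n)^{1/2}\delta$. The third term has norm at most $2\delta^2/\lambda$, because $\sigma_d(L)\ge\lambda/2$. ∎

The next lemma shows that the initializer reaches the region where Lemma 2 is useful.

**Lemma 3.** *Given $\varepsilon_0>0$, one can choose $\varepsilon$, and then $C_0$, so that $\|\hat F^{(0)}-F\|_F\le\varepsilon_0\lambda$ with probability at least $1-\alpha/4$.*

*Proof.* In this proof $c$ and $C$ do not depend on $\varepsilon$. On $\mathcal B_{-1}$, put $\bar G=\operatorname{ave}_kG_k$ and $\Sigma=\operatorname{ave}_{k\ne l}(G_k-G_l)^2$.

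*Step 1: concentration.* We show that, for large $C_0$, with probability at least $1-\alpha/8$,
$$\|\bar A-F-\bar G\|_2\le\varepsilon\lambda/2,\qquad\|\hat\Sigma-\Sigma\|_2\le\varepsilon^2\lambda^2/2.\tag{6}$$
For $m'$ independent symmetric matrices $Z_k$, symmetrization and the bound for matrix Rademacher series (Tropp, 2015, Theorem 4.1.1) give
$$\mathbb E\|\operatorname{ave}(Z_k-\mathbb EZ_k)\|_2\le C\Big(\frac{\log n}{m'}\max_k\mathbb E\|Z_k\|_2^2\Big)^{1/2}.\tag{7}$$
By Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), $\mathbb P\{\|A_k-\mathbb EA_k\|_2\ge C(n\rho)^{1/2}+t\}\le ne^{-ct^2}$. Hence
$$\mathbb E\|A_k-\mathbb EA_k\|_2^4\le C(n\rho+\log n)^2.\tag{8}$$

Apply (7) to $\bar A$. Apply it also to $\hat\Sigma$, after writing $\hat\Sigma$ as an average over the perfect matchings of the batch and using $\|(X^2)^\circ\|_2\le\|X\|_2^2$. Since $\lambda\ge s$,
$$\frac{\mathbb E\|\bar A-\mathbb E\bar A\|_2}\lambda+\frac{\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_2}{\lambda^2}\le C\Lambda^2\Big(\frac{\log^3n}m\Big)^{1/2}\le CC_0^{-1/2}.$$
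The missing diagonals give $\|\mathbb E\bar A-F-\bar G\|_2\le\rho\le\lambda/C_0$. The entrywise bound on the $G_k$ gives $\|\mathbb E\hat\Sigma-\Sigma\|_2\le C\lambda^2/n$. Markov's inequality proves (6), which we now assume.

*Step 2: the candidates.* We have $\|\bar G\|_F\le b\lambda$ and $\operatorname{tr}\Sigma\le4b^2\lambda^2$. Weyl's inequality then gives $\operatorname{rank}\Pi\le d+12b^2/\varepsilon^2$, so $|\mathcal C|$ is bounded in terms of $\varepsilon$.

Let $x$ be a unit vector with $\Pi x=0$. Then $\|\bar Ax\|\le\varepsilon\lambda$ and $x^\top\Sigma x\le2\varepsilon^2\lambda^2$. For an identifying pair, $\|(G_k-G_l)x\|\ge\theta\|G_kx\|$, and therefore
$$\|\bar Gx\|\le\|(G_k-\bar G)x\|+\theta^{-1}\|(G_k-G_l)x\|.$$
Square this and average over the identifying pairs. Since $\operatorname{ave}_k\|(G_k-\bar G)x\|^2\le x^\top\Sigma x$, we obtain $\|\bar Gx\|\le C\varepsilon\lambda$, and then $\|Fx\|\le C\varepsilon\lambda$.

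Thus $\|F-\Pi F\Pi\|_2\le C\varepsilon\lambda$, and in particular $\Pi\ne0$ for small $\varepsilon$. Rounding $\Pi F\Pi$ to the grid and truncating gives $L_*$ with $\|L_*-F\|_2\le C\varepsilon\lambda$. Since $\|\bar G\|_{2,\infty}\le b\lambda n^{-1/2}$, we have $L_*\in\mathcal C$ for small $\varepsilon$ and large $n$. Moreover, by (4) and (6), every $L\in\mathcal C$ and every layer $k$ satisfy
$$\|F-L\|_2\le(2b+2)\lambda,\qquad\|P_k-L\|_F\le C\lambda,\qquad\|P_k-L\|_{2,\infty}\le C\varepsilon^{1/2}\lambda .$$

*Step 3: selection.* The batch $\mathcal B_0$ is independent of $\mathcal C$. By Lemma 1(d), each $\operatorname{ave}_{\mathcal B_0}J(A_k-L)$ has conditional variance at most $C\lambda^{8r+8}\Lambda^{4r+4}/m$. Combine this with Lemma 1(b), Chebyshev's inequality and a union bound. For large $C_0$, with probability at least $1-\alpha/8$,
$$\max_{L\in\mathcal C}\Big|\operatorname*{ave}_{\mathcal B_0}J(A_k-L)-\operatorname*{ave}_{\mathcal B_0}J^*(P_k-L)\Big|\le C\varepsilon^{1/2}\lambda^{4r+4}.$$

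By the Cauchy–Binet formula, $J^*(M)$ is the elementary symmetric polynomial of degree $r+1$ in the numbers $\sigma_j(M)^4$. Since $P_k-L_*$ has rank at most $r+2d$ and $\sigma_{r+1}(P_k-L_*)\le C\varepsilon\lambda$, we get $J^*(P_k-L_*)\le C\varepsilon^4\lambda^{4r+4}$. Also $J^*(M)\ge\sigma_{r+1}(M)^{4r+4}$, so Proposition 1 gives
$$\operatorname*{ave}_{\mathcal B_0}J^*(P_k-L)\ge c\|F-L\|_F^{4r+4}\qquad(L\in\mathcal C).$$
The minimizer therefore satisfies $\|\hat F^{(0)}-F\|_F^{4r+4}\le C\varepsilon^{1/2}\lambda^{4r+4}$. Choose $\varepsilon$ small. ∎

Finally, we show that each step of (3) contracts the error.

**Lemma 4.** *There are constants $\varepsilon_0,c_1\in(0,1/2)$ and random variables $\nu_t\ge0$ with the following properties for large $n$. On the event $\delta_{t-1}\le\varepsilon_0\lambda$,*
$$\mathbb E(\nu_t^2\mid\text{earlier batches})\le Cn\rho\Lambda^{gr}/m_t .$$
*If in addition $\nu_t\le\varepsilon_0\lambda$, then $\delta_t\le(1-c_1)\delta_{t-1}+2\nu_t$.*

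*Proof.* Write $L=\hat F^{(t-1)}$, $\Delta=F-L$, $\delta=\delta_{t-1}$ and $R=I-V_tV_t^\top$. Define
$$\mathcal T(Z)=Z-RZR,\qquad\mathcal H(Z)=(b\lambda)^{-gr}\operatorname*{ave}_{\mathcal B_t}w_kQ_kZQ_k .$$
In the Frobenius inner product, $\mathcal T$ is an orthogonal projection and $0\preceq\mathcal H\preceq I$.

If $\sigma_r(G_k)\ge\lambda$, take the Schur complement of the block of $G_k+\Delta$ on $\operatorname{col}G_k$. This gives $\sigma_{r+1}(G_k+\Delta)\le\|Q_k\Delta Q_k\|_F+2\delta^2/\lambda$. For small $\varepsilon_0$, Proposition 1 then yields $\delta\le C(\|Q_k\Delta Q_k\|_F+\|Q_l\Delta Q_l\|_F)$ for every identifying pair. Averaging over the pairs gives $\langle\Delta,\mathcal H\Delta\rangle\ge c\delta^2$. Since $\|\Delta-\mathcal H\Delta\|_F^2\le\delta^2-\langle\Delta,\mathcal H\Delta\rangle$, there is $c_1>0$ with
$$\|\Delta-\mathcal H\Delta\|_F\le(1-2c_1)\delta.\tag{9}$$

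Write $\Xi=Y_t-L=\mathcal H\Delta+B+N$, where $N$ is $\Xi$ minus its conditional mean. By Lemma 2, $\|B\|_F\le C\delta(n^{-1/2}+\delta/\lambda)$. Put $\nu_t=\|\mathcal TN\|_F\le\sqrt2\|NV_t\|_F$. The layers are independent, so Lemma 1(d), applied to each column of $V_t$, gives the moment bound.

If $\nu_t\le\varepsilon_0\lambda$ and $\varepsilon_0$ is small, then $\|(V_t^\top Y_tV_t)^{-1}\|_2\le4/\lambda$, and
$$\hat F^{(t)}=L+\mathcal T\Xi+R\Xi V_t(V_t^\top Y_tV_t)^{-1}V_t^\top\Xi R .$$
The last term has Frobenius norm at most $C(\delta+\nu_t)^2/\lambda$. Also $\Delta-\mathcal T\Delta=RFR=R\Delta F^+\Delta R$ has norm at most $\delta^2/\lambda$. Together with (9), this gives
$$\delta_t\le(1-2c_1)\delta+\nu_t+Cn^{-1/2}\delta+C(\delta+\nu_t)^2/\lambda .$$
Taking $\varepsilon_0$ small and $n$ large completes the proof. ∎

### A.4 Proof of Theorem 2

We construct a family of common matrices, each paired with a prior on the individual matrices, and apply Fano's inequality. The priors are chosen so that the expectation of every polynomial of degree at most $gr$ in the edges is unchanged to leading order.

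**The common matrices.** Take $y_2,\dots,y_d$ as in Appendix A.2. For $\omega\in\{\pm1\}^n$ and small $t>0$, let
$$F_\omega=\frac\rho2(\mathbf 1-t\omega)(\mathbf 1-t\omega)^\top+\frac\rho{16d}\sum_{j=2}^dy_jy_j^\top .$$
Let $F_*$ be this matrix at $t=0$. Its entries lie in $[3\rho/8,5\rho/8]$. For small $t$ and $c_0$, each $F_\omega$ satisfies Assumption 1. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{n/8}$ sign vectors at mutual Hamming distance at least $n/8$. For two of them,
$$\|F_\omega-F_{\omega'}\|_F^2\ge c\rho^2t^2n^2.\tag{10}$$

**The individual matrices.** Fix $gr$ distinct points of $[2,3]$. Let $x$ equal zero with probability $1/(100r)$. Otherwise let it be uniform on these points if $g=3$, and on these points and their negatives if $g=4$. Solving a Vandermonde system gives a function $\varphi$ with
$$\varphi(0)=0,\qquad\mathbb E\varphi(x)=1,\qquad\mathbb E\{\varphi(x)x^j\}=0\quad(1\le j<gr).\tag{11}$$
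When $g=4$ we replace $\varphi$ by its even part, which preserves (11).

Let $x_1,\dots,x_r$ be independent copies of $x$, and set
$$\psi_a=\varphi(x_a)\prod_{a'<a}\{1-\varphi(x_{a'})\},\qquad\text{so that}\qquad1-\sum_a\psi_a=\prod_a\{1-\varphi(x_a)\}.\tag{12}$$
Given these variables, and small $\beta,\eta\ge0$, draw independent signs $z_{ia}$ with means
$$\mu_{ia}=\beta+\eta\,\omega_i\psi_a/x_a,$$
where $\psi_a/x_a=0$ if $x_a=0$. Put $z_a=(z_{ia})_{i\le n}$, $\kappa=\lambda/n$ and $G=\kappa\sum_ax_az_az_a^\top$. Let $G_1,\dots,G_m$ be independent copies of $G$.

Then $|G_{ij}|\le3r\kappa$, and $G\succeq0$ if $g=3$. For small $t$ and $c_0$, all edge probabilities lie in $[\rho/4,3\rho/4]$. We will have $\beta,\eta\le n^{-1/4}$. Consequently, with probability tending to one, the $2r$ normalized sign vectors of two layers are nearly orthogonal to each other and to $\bar V$. For large $n$, each pair is identifying with probability at least $0.97$. By Markov's inequality, the parameter lies in $\mathcal P_g$ with probability at least $0.94$.

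Let $\mathbb P_\omega$ be the resulting law of one layer, and let $\mathbb P_*$ be the law when $t=\eta=0$. Suppose that
$$m\,\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_*)\le n/100\quad\text{for all }\omega.\tag{13}$$
Fano's inequality then shows that, for large $n$, every test among the selected $\omega$ errs with average probability at least $1/2$. Since $1/2-0.06>1/4$, (10) implies $\mathcal R_g\ge c\rho^2t^2n^2$.

**Part (a).** Take $\beta=\eta=0$ and $t^2=c_*/(mn\rho)$ for a small constant $c_*$. Then $t$ is small, since $mn\rho\ge ms\ge1$. Conditioning on $G$ gives $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_*)\le C\rho t^2n^2$. This proves (13), and hence (a).

**Part (b).** By (a), we may assume that $s$ is below a small constant. Choose
$$\beta^4=\frac{s^{gr}}n,\qquad\beta^2\eta^2=\frac{c_*}{ms^{gr+1}},\qquad\frac{\rho t}2=\kappa\beta\eta .$$
Since $m\ge ns^{-3gr-1}$, we have $\eta^4\le1/n$ and
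$$ns^{gr+1}\beta^2\eta^2+ns\eta^4+(ns\beta^2\eta^2)^2\le3c_*n/m.\tag{14}$$
Lemma 6 bounds the divergence by a constant times the left side of (14). Hence (13) holds for small $c_*$, and
$$\mathcal R_g\ge c\lambda^2\beta^2\eta^2=cc_*\,\frac{n\rho}m\,s^{-gr}.\qquad∎$$

To prove Lemma 6, we expand the moments of a layer. Its mean is $F_*+G-D$, where
$$D_{ij}=\kappa\beta\eta\,\omega_i+\kappa\beta\eta\,\omega_j-\kappa(2\kappa\beta^2/\rho)\,\eta^2\omega_i\omega_j.\tag{15}$$
For a simple graph $H$ on the nodes, viewed as a set of edges, put $M_H=\mathbb E\prod_{e\in H}(G-D)_e$.

Assign to each edge of $H$ either a color $a\in\{1,\dots,r\}$ or one of the three summands of (15). Given $x_1,\dots,x_r$, the color class $H_a$ contributes $(\kappa x_a)^{|H_a|}\prod_i\mu_{ia}$, where $i$ runs over the vertices of odd degree in $H_a$. Expand each $\mu_{ia}$ by marking its vertex with $\beta$ or $\eta$. Regard the three summands of (15) as edges whose ends are marked $(\eta,\beta)$, $(\beta,\eta)$ and $(\eta,\eta)$.

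This writes $M_H$ as a sum of at most $C^{|H|}$ terms. A term has *type* $(p,q)$ if it has $p$ marks $\beta$ and $q$ marks $\eta$. Its magnitude is then at most $(C\kappa)^{|H|}\beta^p\eta^q$. The terms with $q=0$ sum to $M_H^*$, the corresponding moment under $\mathbb P_*$.

The following cancellation is the source of the exponent $gr$.

**Lemma 5.** *If $|H|\le gr$, the terms of type $(1,1)$ sum to zero.*

*Proof.* Call a coloring *even* if all degrees in every color class are even. Terms of type $(1,1)$ are of two kinds. In the first, one edge $e$ carries one of the first two summands of (15), and $H\setminus e$ is evenly colored. In the second, all edges are colored, one class $H_a$ has exactly two odd vertices, and the other classes have none.

A term of the second kind contains the factor $\mathbb E\{\varphi(x_a)x_a^{|H_a|-1}\}$. By (11), it vanishes unless $H_a$ is a single edge $e$. In that case $H\setminus e$ is evenly colored without the color $a$. We may also include the even colorings of $H\setminus e$ that do use $a$, since by (11) they contribute zero when weighted by $\psi_a$. The total is therefore
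$$\kappa^{|H|}\beta\eta\sum_{e=\{i,j\}\in H}(\omega_i+\omega_j)\sum_{\substack{\text{even colorings}\\\text{of }H\setminus e}}\mathbb E\Big[\Big(\sum_a\psi_a-1\Big)\prod_ax_a^{n_a}\Big],$$
where $n_a$ is the size of color class $a$ and $0^0=1$.

By (12), the expectation equals $-\prod_a\mathbb E[\{1-\varphi(x)\}x^{n_a}]$. This vanishes if some $n_a=0$. A nonempty simple graph with even degrees contains a cycle, so otherwise every $n_a\ge3$. When $g=4$, the product also vanishes if some $n_a$ is odd, by symmetry. A nonzero product thus requires every $n_a\ge g$, and hence $|H|\ge gr+1$. ∎

**Lemma 6.** *For $s$ below a sufficiently small constant, and with the choices in part (b),*
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_*)\le C\{ns^{gr+1}\beta^2\eta^2+ns\eta^4+(ns\beta^2\eta^2)^2\},$$
*where $C$ does not depend on $c_*\le1$.*

*Proof.* Let $\mathbb Q$ be the law of independent edges with means $F_*$, and let $\xi_e=(A_e-F_{*,e})/\{F_{*,e}(1-F_{*,e})\}$. Then
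$$\frac{d\mathbb P_\omega}{d\mathbb Q}=\sum_HM_H\prod_{e\in H}\xi_e .$$
The products are orthogonal under $\mathbb Q$, and $\mathbb E_{\mathbb Q}\xi_e^2\le8/\rho$. With probability $(100r)^{-r}$ all $x_a$ vanish, so $\mathbb P_*\ge(100r)^{-r}\mathbb Q$. Hence
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_*)\le\chi^2(\mathbb P_\omega\|\mathbb P_*)\le C\sum_H(8/\rho)^{|H|}(M_H-M_H^*)^2.\tag{16}$$

Discard the terms with $q=0$ and those cancelled in Lemma 5. For each $H$, bound $|M_H-M_H^*|$ by $C^{|H|}$ times the magnitude of its largest remaining term.

Every graph is an edge-disjoint union of cycles and of paths whose ends are its odd vertices, each used once. Decompose each color class of the selected term in this way, and regard each edge carrying a summand of (15) as a path of length one. This produces a set of cycles and marked paths whose union is $H$. Distinct graphs $H$ give distinct sets.

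Since $\kappa^2/\rho=s/n$, the sum in (16) is at most the total weight of these sets, defined as follows. Put $u=Cs\le1/4$. A piece with $\ell$ edges has weight $(u/n)^\ell$ times the squares of its marks. The weight of a set is the product of the weights of its pieces.

There are at most $n^\ell$ cycles and $n^{\ell+1}$ oriented paths of length $\ell$. The cycles thus have total weight at most one. The paths marked $\beta\beta$, $\beta\eta$ and $\eta\eta$ have total weights
$$W_0\le2nu\beta^4,\qquad W_1\le2nu\beta^2\eta^2,\qquad W_2\le2nu\eta^4,$$
all of which are bounded. Summing over arbitrary additional pieces therefore costs a factor of at most $e^{1+W_0+W_1+W_2}\le C$.

Each set that occurs has $q\ge1$, so it falls into at least one of four cases.

1. It contains an $\eta\eta$ path. These sets have total weight at most $CW_2\le Cns\eta^4$.
2. It contains two $\beta\eta$ paths. The total is at most $CW_1^2\le C(ns\beta^2\eta^2)^2$.
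3. It contains a $\beta\eta$ path and a $\beta\beta$ path. The total is at most $CW_0W_1\le Cns^{gr+1}\beta^2\eta^2$.
4. It consists of one $\beta\eta$ path and some cycles. By Lemma 5, it has at least $gr+1$ edges. Comparing with the weights at $u=1/4$, the total is at most $C(4u)^{gr+1}n\beta^2\eta^2$.

Adding these bounds proves the lemma. ∎

### A.5 Proof of Proposition 3

We use the information percolation bound of Polyanskiy and Wu (2020), and include its short proof in the form needed here.

**Lemma 7.** *Place independent uniform signs $X_v$ on the vertices of a finite multigraph. Given the signs, let the edge observations $Y_e$ be independent, each with one of two laws according to the product of the signs at its ends. Let $h_e\le1$ bound the squared Hellinger distance $\sum_y\{p_+(y)^{1/2}-p_-(y)^{1/2}\}^2$ between these laws. Then, for every vertex $v$ and vertex set $S$,*
$$I(X_v;X_S,Y)\le\mathbb P(v\text{ is connected to }S)\log2,$$
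*where each edge is retained independently with probability $h_e$.*

*Proof.* Use induction on the number of edges. The case $v\in S$ is trivial, so let $v\notin S$. If no edge leaves $S$, flipping all signs outside $S$ shows that the information is zero. Otherwise let $e$ join $S$ to $w\notin S$, and let $Y'$ be the other observations. A channel with binary input contracts mutual information by a factor at most $h_e$ (Polyanskiy and Wu, 2017). Applying this conditionally on $(X_S,Y')$ gives
$$I(X_v;X_S,Y)\le(1-h_e)\,I(X_v;X_S,Y')+h_e\,I(X_v;X_{S\cup\{w\}},Y').$$
The connection probability satisfies the same recursion with equality. ∎

By Theorem 2(a), we may assume that $s$ is small. Split the nodes into nearly equal groups $N_0,\dots,N_{r+1}$, and let $a(i)$ be the group of node $i$. Define a symmetric matrix $K$, indexed by the groups, by
$$K_{aa}=2\cos\frac\pi{r+2},\qquad K_{a,a+1}=-1\quad(0\le a\le r),\qquad K_{0,r+1}=1,$$
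with all other entries zero. Its eigenvalues are $2\cos\{\pi/(r+2)\}-2\cos\{(2j+1)\pi/(r+2)\}$ for $0\le j\le r+1$. So $K$ is positive semi-definite of rank $r$. Its tridiagonal submatrix on the groups $1,\dots,r$ is positive definite.

Let $\omega$ have independent uniform signs on $N_{r+1}$ and zeros elsewhere. Put $\eta^2=c_*/(ms^{r+1})\le1$ and $\kappa=C_1\lambda/n$. In each layer, set $z_i=1$ on $N_0$ and $z_i=\eta\omega_i$ on $N_{r+1}$, and draw new uniform signs $z_i$ on the other groups. Define
$$G_{ij}=\kappa K_{a(i)a(j)}z_iz_j,\qquad F_\omega=\frac\rho2\mathbf 1\mathbf 1^\top+\frac\rho{16}(\mathbf 1_{N_0}-t\omega)(\mathbf 1_{N_0}-t\omega)^\top+\frac\rho{16d}\sum_{j=3}^dy_jy_j^\top .$$
Here $\rho t/16=\kappa\eta$, and the $y_j$ are non-constant discrete cosine vectors supported on $N_0$.

For large $C_1$, every $G$ is positive semi-definite with $\sigma_r(G)\ge\lambda$. For small $c_0$ and large $b$, both (1) and Assumption 1 hold, and all edge probabilities lie in $[\rho/4,3\rho/4]$.

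To check Assumption 2, first restrict the latent vectors to $N_1\cup\dots\cup N_r$. There, the individual latent vectors of each layer are well conditioned. With probability tending to one, those of two layers are nearly orthogonal to each other and to $\mathbf 1$. The other $d-1$ common vectors vanish on these groups and are orthogonal on $N_0$. This block triangular structure shows that, for small $\theta$, each pair is identifying with probability tending to one. So the parameter lies in $\mathcal P_3$ with probability at least $0.99$ for large $n$.

By the choice of $t$, the edge probabilities between $N_0$ and $N_{r+1}$ do not depend on $\omega$. Every informative edge lies inside a group or joins consecutive groups, and its law depends only on the product of two signs.

We can therefore apply Lemma 7. The vertices are the signs $\omega_i$, the layer-specific signs, and one vertex for $N_0$. We make the last sign uniform by multiplying all signs by a common random sign. An informative edge with $j\in\{0,1,2\}$ ends in $N_{r+1}$ has $h_e\le(Cs/n)\eta^{2j}$.

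Fix $i\in N_{r+1}$, and let $S$ consist of the vertex for $N_0$ and all other vertices of $N_{r+1}$. A path from $i$ stays in one layer until it first meets $S$. It needs at least $r+1$ edges to reach $N_0$. A union bound over paths shows that the connection probability is at most
$$m\sum_{\ell\ge r+1}(Cs)^\ell\eta^2+m\sum_{\ell\ge1}(Cs)^\ell\eta^4\le C\Big(c_*+\frac{c_*^2}{ms^{2r+1}}\Big)\le Cc_* .$$

For small $c_*$, Lemma 7 and Pinsker's inequality show that every estimator of $\omega_i$ errs with probability at least $0.49$. Hence, with probability at least $0.48$, any estimator of $\omega$ is wrong on at least one percent of $N_{r+1}$.

For $i\in N_{r+1}$ and $j\in N_0$, we have $F_{\omega,ij}=\rho/2-\kappa\eta\omega_i$. Given $\hat F$, estimate $\omega_i$ by the sign of $\rho/2-\operatorname{ave}_{j\in N_0}\hat F_{ij}$. Each wrong sign contributes at least $|N_0|\kappa^2\eta^2$ to $\|\hat F-F_\omega\|_F^2$. Since $0.48-0.01>1/4$,
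$$\mathcal R_3\ge cn^2\kappa^2\eta^2\ge c\,\frac{n\rho}m\,s^{-r}.\qquad∎$$
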